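# Strong Convexity in Stochastic Programs with Partially Random Right-Hand Side: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Schultz's sufficient condition for strong convexity of the expected recourse in two-stage linear stochastic programs with partially random right-hand side. The assumptions are his: complete recourse, a finite first moment, an interior point in a projection of the dual feasible set, and a density bounded away from zero on certain sets attached to the unbounded facets of the second-stage value function. The proof splits a uniform part off the density and uses that a kink, averaged uniformly, becomes a parabola. The expected recourse is never differentiated. The argument also shows that a density bound attached to a single vertex of a lineality region suffices.

**Key Words:** Two-stage stochastic programs, complete recourse, strong convexity, piecewise linear functions

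**AMS subject classification:** 90C15, 90C25

## 1 Introduction

This paper simplifies the proof of the main result of Schultz [7], which concerns the two-stage stochastic program

$$\min\Big\{g(x)+\int_{\mathbb R^n}\Phi(z-A_1x,\;z_2-A_2x)\,\mu(dz)\ :\ x\in C\Big\} \tag{1.1}$$

with

$$\Phi(t_1,t_2)=\min\{q^Ty\ :\ W_1y=t_1,\ W_2y=t_2,\ y\ge 0\}. \tag{1.2}$$

The function $g$ and the set $C$ are convex. The first $n$ components of the right-hand side are random with distribution $\mu$, and the remaining ones form the fixed vector $z_2$. As in [7], the second argument of $\Phi$ is frozen at some $\bar t_2$. We write $\Phi(t)=\Phi(t,\bar t_2)$ and study the expected recourse as a function of the tender variable,

$$\tilde Q(\chi)=\int_{\mathbb R^n}\Phi(z-\chi)\,\mu(dz). \tag{1.3}$$

This function is *strongly convex* on a convex set $V$, with constant $\kappa>0$, if

$$\tilde Q(\chi+\lambda v)\le(1-\lambda)\tilde Q(\chi)+\lambda\tilde Q(\chi+v)-\kappa\lambda(1-\lambda)\|v\|^2 \tag{1.4}$$

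whenever $\chi,\chi+v\in V$ and $0\le\lambda\le1$. Norms are Euclidean, and $V_\rho$ denotes the set of points at distance at most $\rho$ from $V$. Property (1.4) underlies quantitative stability results for optimal solutions, see [4]. For a fully random right-hand side, where $W_2$ is absent, it was established in [6].

**Theorem 1.1** (Schultz [6]) *Let $W_2$ be absent. Assume that $\{W_1y:y\ge0\}=\mathbb R^n$, that $\{u:W_1^Tu\le q\}$ has an interior point, and that $\mu$ has a finite first moment. If $V$ is open and convex and $\mu$ has a density which is at least $r$ on $V_\rho$, for some $r,\rho>0$, then $\tilde Q$ is strongly convex on $V$.*

Theorem 3.3 of [7], which is Theorem 3.2 below, extends this to the model (1.2). Its original proof verifies strong monotonicity of the gradient of $\tilde Q$. Gradient increments are written as Stieltjes integrals, integrated by parts, and estimated through inclusions between unions of shifted lineality regions. This requires matching the recession cones of these regions with the normal fan of a projected dual polyhedron, and treating separately the dual vertices that project into edges. The later extensions of Theorem 1.1 to risk-averse models [1], [2] retain the Stieltjes integrals and the inclusions.

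Our proof needs none of these steps. It rests on two facts, each proved in a few lines: averaging $\Phi$ across a facet produces a quadratic term, and every direction is transversal to some unbounded facet.

Several ingredients have earlier sources. The cylinder over a piece of a facet is taken from [6], [7]. That the curvature of $\tilde Q$ comes from the kinks of $\Phi$ is explained heuristically, in dimension one, in Section 3.1 of the preprint version of [1]. It also reflects the familiar fact that the distributional Hessian of a piecewise linear function is carried by its facets. The uniform average of the absolute value is a classical computation, used for instance in [3], and splitting a uniform part off a density is a standard device in probability. Spürkel and Claus [8] derive improved constants of strong convexity for linear recourse. We know that work only from its abstract, so we make no comparison with its proofs and claim no novelty for the form of our constant.

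Section 2 describes $\Phi$ and proves the first of the two facts. Section 3 contains the second one and the proof of the theorem. In Section 4, the same argument is used to relax the density assumption. Section 5 closes with some remarks.

## 2 Lineality Regions of the Second-Stage Value Function

Let

$$M_D=\{(u_1,u_2)\ :\ W_1^Tu_1+W_2^Tu_2\le q\}$$

be the dual feasible set of (1.2). The following assumptions from [7] are in force from now on.

**(A1)** The matrix $\binom{W_1}{W_2}$ is of full rank, and the system $W_1y=t,\ W_2y=\bar t_2,\ y\ge0$ is solvable for every $t\in\mathbb R^n$.

**(A2)** $M_D\neq\emptyset$.

**(A3)** $\int\|z\|\,\mu(dz)<\infty$.

By (A1), (A2) and linear programming duality, $\Phi$ is finite and

$$\Phi(t)=\max\{u_1^Tt+u_2^T\bar t_2\ :\ (u_1,u_2)\in M_D\}. \tag{2.1}$$

The polyhedron $M_D$ is the sum of a polytope and a cone, so this maximum is always attained at one of the finitely many vertices of the polytope. (For the textbook facts on polyhedra used here, see [5], Chapters 7 and 8.) Hence

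$$\Phi(t)=\max_{i=1,\dots,N}\,(a_i^Tt+b_i). \tag{2.2}$$

In particular, $\Phi$ is convex and grows at most linearly, and $\tilde Q$ is finite by (A3).

We delete terms from (2.2) until none is superfluous. Then the $a_i$ are distinct, and each term is strictly the largest on some nonempty open set. The polyhedra

$$\mathcal K_i=\{t\in\mathbb R^n:\Phi(t)=a_i^Tt+b_i\}$$

are thus the *lineality regions* of $\Phi$, called the full-dimensional members of the lineality complex in [7]. For $i\ne j$ put

$$\mathcal F_{ij}=\mathcal K_i\cap\mathcal K_j,\qquad c_{ij}=a_i-a_j\neq0 .$$

The set $\mathcal F_{ij}$ is the common face of $\mathcal K_i$ and $\mathcal K_j$, possibly empty, cut out by the hyperplane $c_{ij}^Tt=b_j-b_i$. It is called a *facet* if its dimension is $n-1$.

**Lemma 2.1** *For $p\in\mathcal F_{ij}$ and $v\in\mathbb R^n$, the function*

$$\lambda\ \mapsto\ \int_0^1\Phi\big(p+(\tau-\lambda)v\big)\,d\tau\;-\;\tfrac12\,|c_{ij}^Tv|\,\lambda^2$$

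*is convex on $[0,1]$.*

**Proof:** Put $\gamma=|c_{ij}^Tv|$. The convex piecewise linear function $\sigma\mapsto\Phi(p+\sigma v)$ has supporting lines of slopes $a_i^Tv$ and $a_j^Tv$ at $\sigma=0$, so its slope jumps there by at least $\gamma$. Therefore $\psi(\sigma)=\Phi(p+\sigma v)-\frac\gamma2|\sigma|$ still has nondecreasing slopes and is convex. For $0\le\lambda\le1$ we have

$$\int_0^1|\tau-\lambda|\,d\tau=\lambda^2-\lambda+\tfrac12 .$$

The function in question thus equals $\int_0^1\psi(\tau-\lambda)\,d\tau+\frac\gamma2(\frac12-\lambda)$, which is convex in $\lambda$. ∎

## 3 Strong Convexity

The theorem requires two further assumptions, labelled as in [7]. Let $\pi_1(u_1,u_2)=u_1$.

**(A2)\*** The set $\pi_1M_D\subset\mathbb R^n$ has an interior point.

**(A4)\*** The measure $\mu$ has a density $\theta$, and there are an open convex set $V\subset\mathbb R^n$, numbers $r,\rho>0$ and a point $e_{ij}$ in each unbounded facet $\mathcal F_{ij}$ such that $\theta\ge r$ on each of the sets $e_{ij}+V_\rho$.

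For $n=1$ the facets are the breakpoints of $\Phi$. We then count them as unbounded facets, each of $0$-dimensional volume $1$. Some such convention is tacit in [7] and cannot be avoided. Without it, (A4)\* would impose no lower bound for $n=1$, although $\tilde Q$ is affine on $V=(2,3)$ when $\Phi(t)=|t|$ and $\mu$ is uniform on $[0,1]$. Corollary 4.1 will show that any one breakpoint is enough.

**Lemma 3.1** *Assume (A1) and (A2)\*. For every $v\ne0$ there is an unbounded facet $\mathcal F_{ij}$ with $c_{ij}^Tv\neq0$.*

**Proof:** By (A2)\*, $u_1^Tv$ is not constant on $M_D$. By (2.1), the restriction of $\Phi$ to any line with direction $v$ therefore has two affine minorants of different slopes, and so is not affine. Hence the line contains a breakpoint of this restriction, and such a point lies in some $\mathcal F_{ij}$ with $c_{ij}^Tv\ne0$. This settles the case $n=1$.

For $n\ge2$, it shows that the orthogonal projections of the finitely many sets $\mathcal F_{ij}$ with $c_{ij}^Tv\ne0$ cover the hyperplane $v^\perp$. One of these projections must have infinite $(n-1)$-dimensional volume. The corresponding $\mathcal F_{ij}$ is then unbounded and of dimension $n-1$. ∎

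**Theorem 3.2** (Schultz [7], Theorem 3.3) *Under (A1), (A2)\*, (A3) and (A4)\*, the function $\tilde Q$ is strongly convex on $V$.*

**Proof:** For each unbounded facet let $\ell_{ij}$ be the $(n-1)$-dimensional volume of

$$G_{ij}=\{p\in\mathcal F_{ij}\ :\ \|p-e_{ij}\|\le\rho\}.$$

It is positive because $\mathcal F_{ij}$ is convex, has dimension $n-1$ and contains $e_{ij}$. Define

$$k_{ij}(v)=\frac{r\,\ell_{ij}}{2\,\|c_{ij}\|}\,(c_{ij}^Tv)^2,\qquad \kappa=\min_{\|v\|=1}\ \max_{(i,j)}\ k_{ij}(v), \tag{3.1}$$

where the maximum runs over the unbounded facets. This maximum is continuous in $v$ and, by Lemma 3.1, positive on the unit sphere. Hence $\kappa>0$.

Let $\chi,\chi+v\in V$ with $v\neq0$, and choose $(i,j)$ with $k_{ij}(v)\ge\kappa\|v\|^2$. Since $V$ is convex, the cylinder

$$Z=\{\chi+\tau v+p\ :\ 0\le\tau\le1,\ p\in G_{ij}\}$$

lies in $e_{ij}+V_\rho$. Thus $\theta-r\mathbf 1_Z\ge0$, where $\mathbf 1_Z$ is the indicator function of $Z$. The base of $Z$ has normal $c_{ij}$, so the affine parametrization of $Z$ by $(\tau,p)$ has Jacobian $|c_{ij}^Tv|/\|c_{ij}\|>0$. Writing $\theta=(\theta-r\mathbf 1_Z)+r\mathbf 1_Z$, we obtain

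$$\begin{aligned}\tilde Q(\chi+\lambda v)\;=\;&\int_{\mathbb R^n}\Phi(z-\chi-\lambda v)\,\big(\theta(z)-r\mathbf 1_Z(z)\big)\,dz\\ &+\;r\,\frac{|c_{ij}^Tv|}{\|c_{ij}\|}\int_{G_{ij}}\int_0^1\Phi\big(p+(\tau-\lambda)v\big)\,d\tau\,dp .\end{aligned} \tag{3.2}$$

The first term is convex in $\lambda$, because $\Phi$ is convex and the weight is nonnegative. By Lemma 2.1, integrated over $p\in G_{ij}$, the second term remains convex on $[0,1]$ after subtracting $k_{ij}(v)\lambda^2$. Hence

$$f(\lambda)=\tilde Q(\chi+\lambda v)-\kappa\|v\|^2\lambda^2$$

is convex on $[0,1]$. The inequality $f(\lambda)\le(1-\lambda)f(0)+\lambda f(1)$ is exactly (1.4). ∎

**Remark 3.3** *The constant (3.1) can be the best possible one. For $n=1$, $\Phi(t)=|t|$ and $\theta=r$ on $V_\rho$, it equals $r$, and $\tilde Q(\chi)-r\chi^2$ is affine on $V$.*

*It is also at least as large as the constant $\frac12r\,\ell_{min}\,\delta^{-1}\alpha^2$ of [7]. Indeed, in the notation used there, the original proof selects for each $v$ an unbounded facet, shared by the regions with indices $i_*$ and $l_*$. Its recession cone contains $\mathcal F^o_{i_*j}$, which gives $\ell_{i_*l_*}\ge\ell_{min}$. Its gradient jump satisfies $\|c_{i_*l_*}\|\le\delta$ and, by (3.7) of [7], $|c_{i_*l_*}^Tv|\ge\alpha\|v\|$.*

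## 4 Consequences and Applications

In the proof of Theorem 3.2, assumption (A2)\* and the unboundedness of the facets served only to make $\kappa$ positive. This leads to a more flexible statement.

**Corollary 4.1** *Assume (A1)–(A3). Let $V$ be convex, let $r,\rho>0$, and let $\mu$ have a density $\theta$. Consider a family of facets $\mathcal F_{ij}$, bounded or not, whose normals $c_{ij}$ span $\mathbb R^n$. If each of them contains a point $e_{ij}$ with $\theta\ge r$ on $e_{ij}+V_\rho$, then $\tilde Q$ is strongly convex on $V$.*

**Proof:** Take the maximum in (3.1) over the given family. No unit vector is orthogonal to all its normals, so $\kappa>0$. The rest of the proof of Theorem 3.2 applies unchanged. ∎

In particular, $n$ suitable facets suffice in (A4)\*. If bounded facets are admitted, the points $e_{ij}$ can even be made to coincide.

**Corollary 4.2** *Assume (A1), (A2)\* and (A3). Then every lineality region has a vertex. Let $e$ be any such vertex, let $V$ be convex and let $r,\rho>0$. If $\mu$ has a density which is at least $r$ on $e+V_\rho$, then $\tilde Q$ is strongly convex on $V$.*

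**Proof:** We have

$$\mathcal K_i=\{t\ :\ c_{ij}^Tt\ge b_j-b_i\ \text{ for all } j\ne i\}. \tag{4.1}$$

If $\mathcal K_i$ contained a line with direction $v\neq0$, all the numbers $a_j^Tv$ would be equal, contrary to Lemma 3.1. So $\mathcal K_i$ has a vertex.

Now remove redundant inequalities from (4.1), one at a time. As $\mathcal K_i$ is full-dimensional, each remaining inequality defines a facet $\mathcal F_{ij}$. At a vertex $e$, some $n$ of them with linearly independent normals are active. Apply Corollary 4.1 to these facets with $e_{ij}=e$. ∎

When $W_2$ is absent, all $b_i$ vanish and the regions are cones. Corollary 4.2 with $e=0$ then gives Theorem 1.1.

For a partially random illustration, take the example in Section 2 of [7]. The dual vertices listed there yield, for $(\xi,\eta)\in\mathbb R^2$,

$$\Phi(\xi,\eta)=\max\{7|\xi|,\ |\xi+3\eta|,\ |5\xi-3\eta|,\ 1-3\xi,\ 1+4\xi,\ 1+|2\xi-3\eta|\}.$$

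In [7], assumption (A4)\* is met by bounding the density from below on four translates of $V_\rho$. At the origin, the active terms have the gradients $(-3,0)$, $(2,-3)$, $(4,0)$ and $(-2,3)$, which are the corners of a convex quadrilateral. The origin is therefore a vertex of the four adjoining regions, and a bound on $V_\rho$ alone is sufficient.

Finally, Corollary 4.1 of [7], on strict convexity, is derived there from an intermediate estimate of the original proof. It follows directly from Lemma 3.1, and no density is needed.

**Proposition 4.3** *Assume (A1), (A2)\* and (A3), and let $V$ be convex. If each unbounded facet $\mathcal F_{ij}$ contains a point $e_{ij}$ with $e_{ij}+V\subset\operatorname{supp}\mu$, then $\tilde Q$ is strictly convex on $V$.*

**Proof:** Let $\chi,\chi+v\in V$, $v\ne0$ and $0<\lambda<1$. Choose $(i,j)$ by Lemma 3.1, ordered so that $c_{ij}^Tv>0$. The function

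$$J(z)=(1-\lambda)\Phi(z-\chi)+\lambda\Phi(z-\chi-v)-\Phi(z-\chi-\lambda v)$$

is continuous and nonnegative. Consider the point $z_0=e_{ij}+\chi+\lambda v\in\operatorname{supp}\mu$. Bounding the first two values of $\Phi$ from below by the $i$-th and the $j$-th term of (2.2), respectively, gives $J(z_0)\ge\lambda(1-\lambda)c_{ij}^Tv>0$. Hence $\int J\,d\mu>0$, as required. ∎

## 5 Final Remarks

Every part of the measure $\mu$ contributes a convex function to $\tilde Q$. To obtain curvature along a given segment, it is therefore enough to find one part whose contribution is strongly convex there. Uniform mass on a cylinder over a transversal facet is such a part. Its contribution is estimated from the two affine pieces that meet in the facet, regardless of how the other regions are arranged. For this reason the partially random case takes no more work than the fully random one, although its lineality complex is more complicated.

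## References

[1] Claus, M.; Schultz, R.; Spürkel, K.: Strong convexity in risk-averse stochastic programs with complete recourse, Computational Management Science 15 (2018), doi:10.1007/s10287-018-0331-z. Preprint version: Strong convexity in stochastic programs with deviation risk measures, arXiv:1802.06585.

[2] Claus, M.; Spürkel, K.: Strong convexity for risk-averse two-stage models with fixed complete linear recourse, arXiv:1812.08109 (2018).

[3] Duchi, J.C.; Bartlett, P.L.; Wainwright, M.J.: Randomized smoothing for stochastic optimization, arXiv:1103.4296 (2011).

[4] Römisch, W.; Schultz, R.: Stability of solutions for stochastic programs with complete recourse, Mathematics of Operations Research 18 (1993), 590-609.

[5] Schrijver, A.: Theory of Linear and Integer Programming, Wiley, Chichester 1986.

[6] Schultz, R.: Strong convexity in stochastic programs with complete recourse, Journal of Computational and Applied Mathematics 56 (1994), 3-22.

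[7] Schultz, R.: Strong convexity in stochastic programs with complete recourse II: partially random right-hand side, Preprint SC 95-21, Konrad-Zuse-Zentrum für Informationstechnik Berlin 1995.

[8] Spürkel, K.; Claus, M.: Improving constants of strong convexity in linear stochastic programming, Preprint, TRR 154 (2021), https://opus4.kobv.de/opus4-trr154/370.
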